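\documentclass[10pt,leqno]{amsart}
\usepackage{amssymb,amsthm,amsmath,mathtools,enumitem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\sR}{\mathsf{R}}
\newcommand{\calO}{\mathcal{O}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calD}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ce}{\coloneqq}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}
\title[Strong MFE via a converse to Schauder's theorem]{Strong mean field equilibria via a converse to Schauder's theorem}
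\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider mean field games with Brownian common noise in which the population is described by its conditional law given the current value of an arbitrary adapted process, the common state. The games have bounded drift, additive noise with nondegenerate idiosyncratic part, a Hamiltonian with a unique minimizer, and deterministic coefficients that are measurable in the state and continuous in the measure. We prove that all such games have a strong equilibrium if and only if conditioning on the common state acts compactly on bounded functionals of the earlier noise. The main point is necessity: every failure of compactness produces a game without a strong equilibrium. In particular, existence can fail once the value of the noise at a single intermediate date is remembered. We make the criterion explicit for Markov common states and for common states made of Wiener integrals.
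\end{abstract}

\maketitle

\section{Introduction}

In a mean field game (MFG) \cite{LL} with common noise, the distribution of the population is a random flow, and the natural sets of such flows are not compact. Carmona, Delarue and Lacker \cite{CDL} obtain equilibria for continuous coefficients by letting the flow carry additional randomness. \emph{Strong} equilibria, which are adapted to the common noise, are known under monotonicity conditions \cite{Ahuja,CDLL,BHYY} or for specially designed noises \cite{Delarue}. Tangpi and Wang \cite{TW} take a different route. They keep the coefficients general and condition only on the current value of a nondegenerate diffusion $X^c$, the common state. They then obtain compactness from the Malliavin criterion of \cite{DMN}. They also state an extension to finitely many past values, and discuss what prevents them from reaching the whole past.

This raises the question of what one can condition on without losing strong equilibria. We answer it for the class of games of \cite{TW} and for every common state adapted to the Brownian common noise, with no Markov, dimension or regularity assumption on that state. Call $X^c$ \emph{smoothing} if, for each $s$, conditioning on its values after time $s$ turns weak convergence of bounded functionals of the noise up to $s$ into strong convergence, on average over time. Theorem \ref{thm:main} says that all games of the class have a strong mean field equilibrium (MFE) exactly when $X^c$ is smoothing. Thus, whenever a general existence theorem is true in this class, a compactness argument proves it. To our knowledge, no necessary and sufficient condition was known.

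The criterion separates models that look alike. When the players interact only before the terminal time, one may condition on $(W^0_t,W^0_{(t-\delta)^+})$, where $W^0$ is the common noise. One may not condition on $(W^0_t,W^0_{t\wedge t_1})$ for a fixed intermediate date $t_1$. This shows that the extension stated in \cite[Corollary 3.11]{TW} does not hold; the main existence theorem of \cite{TW} is not affected. Existence also fails for the running maximum, for a moving window, and for the whole past. For Ornstein--Uhlenbeck factors driven by one Brownian motion, with uniformly separated rates $\gamma_k$, it holds if and only if $\sum_k1/\gamma_k<\infty$. Our counterexamples have a quadratic control cost and an arbitrarily small interaction. They are continuous in the measure, as \cite{TW} requires, and we claim no Lipschitz regularity.

Sufficiency follows the scheme of \cite{TW}, which rests on the weak formulation of \cite{CL}. For necessity we attach a reversible Markov operator to $X^c$ and show that any countable system of continuous equations built from this operator can be encoded in a game. We then prove that such a system without solution exists whenever the operator fails to be compact on uniformly bounded sets of functions. This is in the spirit of Klee's converse to Schauder's theorem \cite{Klee}. Klee's theorem does not apply here, because a game can only combine pointwise nonlinearities with conditional expectations. Our proof splits according to the existence of asymptotically invariant sets, a dichotomy familiar from ergodic theory \cite{JS}. One case adapts the idea of Kakutani's fixed-point-free shift \cite{Kakutani}, and the other that of Tsirelson's equation \cite{Tsirelson,Yor}. Related obstructions are known for static large games and Bayesian games \cite{KRS,HL}. The recent work \cite{ZZY} on MFGs without perfect recall restricts the observations of the players, which are unrestricted here.

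\section{Setting and Main Result}

Fix $T>0$ and an $\R^{d_C}$-valued Brownian motion $W^0$ with completed filtration $\mathbb F^0=(\F^0_t)$. A \emph{common state} is any $\mathbb F^0$-progressively measurable process $X^c$ with values in a Polish space $S$. We treat two classes of games at once. If $\kappa=1$ the terminal cost may depend on the population, and if $\kappa=0$ it may not. Put
\[
\lambda(dt)\ce dt+\kappa\,\delta_T(dt),\qquad E\ce[0,T]\times S,
\]
and let $\nu_0$ be the image of $\lambda\otimes\P$ under $(t,\omega)\mapsto(t,X^c_t(\omega))$. We identify a Borel function $u$ on $E$ with the process $u_t=u(t,X^c_t)$. Conditional expectations and laws given $X^c_t$ are always taken jointly measurable, by conditioning on $(t,X^c_t)$ under $\lambda\otimes\P$.

Let $\calP_p(\R^{d_I})$ be the Wasserstein space of order $p$, and write $\ip{\varphi}{\mu}=\int\varphi\,d\mu$. A \emph{game} consists of a dimension $d_I$, the law of an initial state $\xi$, constant matrices $\sigma,\sigma^0$, an action set $A\subset\R^{d_A}$, and deterministic Borel functions
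\[
(b,f):[0,T]\times\R^{d_I}\times\calP_p(\R^{d_I})\times A\to\R^{d_I}\times\R,\qquad g:\R^{d_I}\times\calP_p(\R^{d_I})\to\R .
\]
It is played on a space where $\xi$, an $\R^{d_I}$-valued Brownian motion $W$, and $W^0$ are independent. Their completed filtration is $\mathbb F=(\F_t)$.

\begin{assumption}\label{ass}
For some $p\ge2$ we have $\xi\in L^{2p}$, and:
\begin{enumerate}[label=(\roman*)]
\item $A$ is compact and convex, $\sigma$ is invertible, and $b$ is bounded.
\item For fixed $(t,x)$ the functions $b,f,g$ are continuous in $(\mu,a)$, and $|f|+|g|\le C(1+|x|^p+\ip{|\cdot|^p}{\mu})$. If $\kappa=0$, then $g$ does not depend on $\mu$.
\item The Hamiltonian $H(t,x,\mu,a,z)\ce f(t,x,\mu,a)+z\cdot\sigma^{-1}b(t,x,\mu,a)$ has a unique minimizer $\hat a(t,x,\mu,z)$ in $A$. Its minimum is denoted by $h(t,x,\mu,z)$.
\end{enumerate}
\end{assumption}

A \emph{flow} is a Borel map $m:E\to\calP_p(\R^{d_I})$ whose $p$-th moment is $\nu_0$-integrable. A pair $(\alpha,X)$ is \emph{admissible} for $m$ if $\alpha$ is $A$-valued and $\mathbb F$-progressive, $X$ is continuous and $\mathbb F$-adapted, and
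\begin{equation}\label{eq:state}
X_t=\xi+\int_0^tb(s,X_s,m_s,\alpha_s)\,ds+\sigma W_t+\sigma^0W^0_t .
\end{equation}
Its cost is $J^m(\alpha,X)\ce\E\big[\int_0^Tf(t,X_t,m_t,\alpha_t)\,dt+g(X_T,m_T)\big]$.

\begin{definition}
A strong MFE consists of a flow $\hat m$ and a pair $(\hat\alpha,\hat X)$ that minimizes $J^{\hat m}$ among admissible pairs, such that
\[
\hat m_t=\calL(\hat X_t\mid X^c_t)\quad\text{a.s., for $\lambda$-almost every }t.
\]
\end{definition}

\begin{remark}
The model of \cite{TW} has $\kappa=1$ and $dX^c_t=b^c(t,X^c_t)dt+\sigma^cdW^0_t$, with $b^c$ bounded and $\sigma^c$ invertible. It fits our setting when $X^c_0$ is deterministic. The usual MFG with common noise corresponds to $X^c_t=W^0_{\cdot\wedge t}$. We work with pairs because $b$ is only measurable in $x$. In our counterexamples every control determines a unique state, so this convention plays no role there.
\end{remark}

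\begin{definition}\label{def:smoothing}
The common state is \emph{smoothing} if, for every $s\in(0,T)$ and every sequence of $\F^0_s$-measurable random variables with $|\zeta_n|\le1$ and $\zeta_n\wto0$ weakly in $L^2$,
\begin{equation}\label{eq:smoothing}
\lim_{n\to\infty}\int_{(s,T]}\E\Big[\big|\E[\zeta_n\mid X^c_t]\big|^2\Big]\lambda(dt)=0 .
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
For every common state $X^c$ and each $\kappa\in\{0,1\}$, the following are equivalent.
\begin{enumerate}[label=(\alph*)]
\item $X^c$ is smoothing.
\item Every game satisfying Assumption \ref{ass} has a strong MFE.
\end{enumerate}
If (a) fails, then for every $\varepsilon>0$ there is a game without a strong MFE that satisfies Assumption \ref{ass} for all $p\ge2$ and has the following form. We have $d_I=d_C+5$, $\sigma=I$ and $A=[-1,1]$. The drift does not depend on $\mu$ and is affine in $a$. With $x^3$ the third coordinate of $x$,
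\[
f=\tfrac12a^2-x^3\,\Gamma(t,x,\mu),\qquad g=-\kappa\,x^3\,\Gamma(T,x,\mu),\qquad|\Gamma|\le\varepsilon .
\]
\end{theorem}

These counterexamples also satisfy the convexity condition \cite[Assumption 2.4]{TW}, which we do not need for existence. The theorem is therefore the same with or without that condition.

\section{Existence of MFE: Proof that (a) implies (b)}

\subsection{Weak Formulation and Compactness}
Let $\bar X\ce\xi+\sigma W+\sigma^0W^0$ and $K\ce\sup|\sigma^{-1}b|$. Let $\calD$ be the set of stochastic exponentials $M=\mathcal E(\int\theta\cdot dW)_T$ with $\theta$ progressive and $|\theta|\le K$. These are the terminal values of the square integrable martingales $M_t=1+\int_0^t\eta\cdot dW$ with $|\eta_t|\le KM_t$. Hence $\calD$ is convex, closed and bounded in $L^2$.

Under $\P^M\ce M\cdot\P$, the triple $(\xi,W-\int\theta\,dt,W^0)$ has the law that $(\xi,W,W^0)$ has under $\P$. In particular $\E[M\mid\F^0_T]=1$. The flow $m^M_t\ce\calL^{\P^M}(\bar X_t\mid X^c_t)$ therefore satisfies
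\begin{equation}\label{eq:mM}
\ip{\varphi}{m^M_t}=\E[M\varphi(\bar X_t)\mid X^c_t],\qquad
\ip{|\cdot|^{2p}}{m^M_t}\le C\,\E[1+|W^0_t|^{2p}\mid X^c_t],
\end{equation}
with $C$ independent of $M$. Take a convergence determining sequence $(\varphi_i)$ of $1$-Lipschitz functions bounded by $1$. We embed flows in $L^2(\nu_0;\ell^2)$ by $m\mapsto(2^{-i}\ip{\varphi_i}{m})_i$.

\begin{lemma}\label{lem:compact}
If $X^c$ is smoothing, then $\calK\ce\{m^M:M\in\calD\}$ is convex and compact.
\end{lemma}

\begin{proof}
By \eqref{eq:mM}, $\calK$ is a continuous linear image of a weakly compact convex set, so it is convex and closed. It remains to show that $\{\ip{\varphi}{m}:m\in\calK\}$ is totally bounded in $L^2(\nu_0)$ for each $\varphi=\varphi_i$.

Take a partition $0=s_0<\dots<s_n=T$ of mesh $\delta$. For $t\in(s_j,s_{j+1}]$, replace $\bar X_t$ by $\bar X_{s_j}$ in the first formula of \eqref{eq:mM}. By Jensen's inequality under $\P^M$, the error in $L^2$ is at most $C\sqrt\delta$. The result is $\E[\zeta_j\mid X^c_t]$, where
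\[
\zeta_j\ce\E[M\varphi(\bar X_{s_j})\mid\F^0_T]=\E[M_{s_j}\varphi(\bar X_{s_j})\mid\F^0_{s_j}],\qquad|\zeta_j|\le1 .
\]
The equality holds because $W$ is a Brownian motion for $(\F_t\vee\F^0_T)_t$. The variable $\zeta_0$ is constant. For $j\ge1$, the unit ball of $L^\infty(\F^0_{s_j})$ is weakly sequentially compact in $L^2$. By \eqref{eq:smoothing}, its image under $\zeta\mapsto(\one_{(s_j,s_{j+1}]}(t)\E[\zeta\mid X^c_t])_t$ is compact in $L^2(\nu_0)$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\subsection{The Fixed Point}
\emph{Step 1: A continuous map on $\calK$.} For $m\in\calK$, consider the BSDE
\begin{equation}\label{eq:bsde}
Y_t=g(\bar X_T,m_T)+\int_t^Th(s,\bar X_s,m_s,Z_s)\,ds-\int_t^TZ_s\cdot dW_s-\int_t^TZ^0_s\cdot dW^0_s .
\end{equation}
Its driver is $K$-Lipschitz in $z$, and its data are square integrable by \eqref{eq:mM}. It thus has a unique square integrable solution \cite[Theorem 2.1]{EPQ}. Let $M(m)\in\calD$ correspond to
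\[
\theta_t=\sigma^{-1}b\big(t,\bar X_t,m_t,\hat a(t,\bar X_t,m_t,Z_t)\big),
\]
and set $\Phi(m)\ce m^{M(m)}$.

Suppose $m^n\to m$ in $\calK$. Along a subsequence, $m^n\to m$ weakly at $\nu_0$-almost every point, hence in $\calP_p$ by the moment bound in \eqref{eq:mM}. By Berge's theorem, $h$ and $\hat a$ are continuous in $(\mu,z)$. The moment bound, dominated convergence and the stability estimate \cite[Proposition 2.1]{EPQ} give $Z^n\to Z$ in $L^2(dt\otimes\P)$. So the bounded processes $\theta^n$ converge to $\theta$ in measure, and $M(m^n)\to M(m)$ in $L^2$. Thus $\Phi$ is continuous, and Schauder's theorem gives a fixed point $\hat m$. From now on $m=\hat m$ in \eqref{eq:bsde}.

\emph{Step 2: Feedback form.} Fix $t$. On $[t,T]$, equation \eqref{eq:bsde} can also be solved in the filtration generated by $\mathcal H_t\ce\sigma(\bar X_t)\vee\F^0_t$ and the increments of $(W,W^0)$ after $t$. By uniqueness the two solutions agree, so $\E[\delta^{-1}\int_t^{t+\delta}Z_sds\mid\F_t]$ is $\mathcal H_t$-measurable. Letting $\delta\to0$ shows that $Z_t$ is $\mathcal H_t$-measurable for almost every $t$. Hence $Z_t=z(t,\bar X_t,W^0_{\cdot\wedge t})$ almost everywhere, for a Borel function $z$.

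Consider \eqref{eq:state} with the feedback
\begin{equation}\label{eq:feedback}
\alpha_t=\hat a\big(t,X_t,\hat m_t,z(t,X_t,W^0_{\cdot\wedge t})\big).
\end{equation}
Under $\P^{M(\hat m)}$, the process $\bar X$ is a weak solution. Given $W^0$, the process $X-\sigma^0W^0$ solves an SDE with noise $\sigma W$ and a bounded Borel drift depending on time and the current position. Such an SDE is pathwise unique \cite{Ver}, and so the feedback equation is pathwise unique too. The Yamada--Watanabe theorem gives an admissible pair $(\hat\alpha,\hat X)$ satisfying \eqref{eq:feedback}. Moreover $(\hat X,W^0)$ has the law of $(\bar X,W^0)$ under $\P^{M(\hat m)}$. Therefore $\calL(\hat X_t\mid X^c_t)=\Phi(\hat m)_t=\hat m_t$.

\emph{Step 3: Optimality.} Let $(\alpha,X)$ be admissible, and put $W'\ce W+\int\sigma^{-1}b(t,X_t,\hat m_t,\alpha_t)dt$. By Girsanov's theorem there is $\P'\sim\P$, with $d\P/d\P'\in L^2(\P')$, under which $(\xi,W',W^0)$ has the original law of $(\xi,W,W^0)$. Substituting $W'$ for $W$ in the solution of \eqref{eq:bsde} replaces $\bar X$ by $X$ and $Z$ by $Z'_t=z(t,X_t,W^0_{\cdot\wedge t})$. It leaves $Y_0$ unchanged. The stochastic integrals against $W$ and $W^0$ are $\P$-martingales, by the Cauchy--Schwarz and Burkholder--Davis--Gundy inequalities. Taking expectations,
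\[
J^{\hat m}(\alpha,X)=\E[Y_0]+\E\int_0^T\big(H(t,X_t,\hat m_t,\alpha_t,Z'_t)-h(t,X_t,\hat m_t,Z'_t)\big)dt .
\]
The integrand is nonnegative and vanishes for $(\hat\alpha,\hat X)$. This proves (b).\qed

\section{Non-existence of MFE: Proof that (b) implies (a)}

We first reduce the failure of (a) to a property of one operator. We then build a system of equations without solution, and finally encode that system in a game. Throughout, $\chi(x)\ce(x\wedge1)\vee(-1)$.

\subsection{The Response Operator}
For bounded Borel $u$ on $E$ and $t>0$, define
\[
(\sR u)_s\ce\E\Big[\int_{(s,T]}u_r\,\lambda(dr)\Bigm|\F^0_s\Big],\qquad
(\Q u)_t\ce\frac1{\ell(t)}\,\E\Big[\int_0^t(\sR u)_s\,ds\Bigm|X^c_t\Big],
\]
where $\ell(t)\ce\int_0^t\lambda((s,T])\,ds$. A player with quadratic cost who earns $u$ per unit of her state uses the control $\sR u$. Then $\ell\,\Q u$ is her conditional mean displacement.

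Let $\nu$ be the probability measure on $E$ proportional to $\ell(t)\nu_0$. In this section $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ refer to $L^2(\nu)$, and $\B$ is the set of Borel functions $E\to[-1,1]$, modulo null sets. A \emph{Markov operator} preserves positivity, constants and $\nu$. It is \emph{ergodic} if it fixes only the constants.

\begin{lemma}\label{lem:Q}
$\Q$ extends to a self-adjoint, nonnegative definite, ergodic Markov operator on $L^2(\nu)$. If $X^c$ is not smoothing, then
\begin{equation}\label{eq:noncompact}
\text{there are $u_n\in\B$ with $u_n\wto0$ and $\inf_n\ip{u_n}{\Q u_n}>0$.}
\end{equation}
\end{lemma}

\begin{proof}
Clearly $\Q$ preserves positivity and $\Q1=1$. By Fubini's theorem, for a constant $c_0>0$,
\begin{equation}\label{eq:form}
\ip{v}{\Q u}=c_0\,\E\int_0^T(\sR u)_s(\sR v)_s\,ds .
\end{equation}
This gives all the properties of $\Q$ except ergodicity. Since $E$ is Polish, there is a symmetric probability measure $\pi$ on $E^2$ with $\pi(F\times F')=\ip{\one_F}{\Q\one_{F'}}$, and
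\begin{equation}\label{eq:dirichlet}
2\ip{u}{u-\Q u}=\int|u(y)-u(y')|^2\,\pi(dy,dy').
\end{equation}
By Blumenthal's law, $(\sR\one_F)_s\to\nu_0(F)$ in $L^2$ as $s\downarrow0$. So \eqref{eq:form} gives $\pi(F\times F')>0$ whenever $F$ and $F'$ have positive measure. If $\Q u=u$, then $\pi(\{u\le c\}\times\{u>c\})=0$ for all $c$ by \eqref{eq:dirichlet}, and $u$ is constant.

Suppose \eqref{eq:smoothing} fails for $s$ and $(\zeta_n)$. Along a subsequence, and for $s'\in(s,T)$ close to $s$, the functions $(u_n)_t\ce\one_{\{t>s'\}}\E[\zeta_n\mid X^c_t]$ satisfy $\int u_n^2\,d\nu_0\ge c>0$. They belong to $\B$ and are weakly null. For $r\in[s,s']$ we have $\E[\zeta_n(\sR u_n)_r]=\int u_n^2\,d\nu_0\ge c$. Hence $\ip{u_n}{\Q u_n}\ge c_0(s'-s)c^2$.
\end{proof}

\subsection{A Converse to Schauder's Theorem}
Let $\calO\subset\B$ be dense in $\B$ for $\|\cdot\|$, and consider countably many unknowns $u_j\in\B$. An \emph{expression} is obtained from elements of $\calO$ and terms $\Q u_j$ by finitely many operations of two kinds: applying $\Q$, and applying a continuous function of finitely many real variables pointwise. Each expression is bounded, uniformly in the unknowns. A \emph{system} equates each unknown to an expression with values in $[-1,1]$. The unknowns enter the right-hand sides only through $\Q$.

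\begin{theorem}\label{thm:converse}
Let $\nu$ be a Borel probability measure on a Polish space. Let $\Q$ be a self-adjoint, nonnegative definite, ergodic Markov operator on $L^2(\nu)$ satisfying \eqref{eq:noncompact}. Then for every dense $\calO\subset\B$ there is a system without solution.
\end{theorem}

We first construct an oscillation that a fixed nonlinear map reproduces.

\begin{lemma}\label{lem:carrier}
Under the assumptions of Theorem \ref{thm:converse}, there are $L\ge1$, $\gamma>0$ and $w,z_n\in\B$ such that, with $\Lambda z\ce\chi(L(\Q z+w))$,
\[
z_n\wto0,\qquad\|\Q z_n\|\ge\gamma,\qquad\|\Lambda z_n-z_n\|\to0 .
\]
\end{lemma}

\begin{proof}
Put $I(z)\ce L\ip{z}{\Q z}-\|z\|^2$. Let $I^*$ be the supremum of $\limsup_nI(z_n)$ over weakly null sequences in $\B$. By \eqref{eq:noncompact}, we can fix $L\ge1$ so that $I^*>0$. The weak topology of $\B$ is metrizable, so a diagonal argument gives $z_n\wto0$ with $I(z_n)\to I^*$. Since $I(z_n)\le L\|\Q z_n\|$, we may assume $\|\Q z_n\|\ge\gamma>0$.

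Pass to a subsequence along which $\chi(L(\Q z_n+r))$ has a weak limit $F_r$ for each rational $r\in[-1,1]$. Almost everywhere, $r\mapsto F_r$ is nondecreasing and $L$-Lipschitz, with $F_{-1}\le0\le F_1$. Extend it to $[-1,1]$ and let $w$ be its smallest zero. Then $w\in\B$. Approximating $w$ uniformly by simple functions with rational values shows that $z_n'\ce\Lambda z_n\wto F_w=0$.

Put $\Delta_n\ce z_n'-z_n$. Since $z'_n$ is the pointwise projection of $L(\Q z_n+w)$ on $[-1,1]$, we have $\ip{L\Q z_n+Lw-z_n'}{\Delta_n}\ge0$. Therefore
\begin{align*}
I(z_n')-I(z_n)&=L\ip{\Delta_n}{\Q\Delta_n}+2\ip{L\Q z_n-z_n'}{\Delta_n}+\|\Delta_n\|^2\\
&\ge\|\Delta_n\|^2-2L\ip{w}{\Delta_n}.
\end{align*}
Now $\Delta_n\wto0$ and $\limsup_nI(z_n')\le I^*$. Hence $\|\Delta_n\|\to0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
Fix a sequence $(\phi_i)$ in $\calO$ that is dense in $\B$. By the spectral theorem, $\Q^nu\to\nu(u)\ce\int u\,d\nu$ in $L^2$ for each $u$. The numbers
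\[
\rho_n\ce\sup_{u\in\B}\|\Q^nu-\nu(u)\|
\]
decrease to a limit $\rho\ge0$. We distinguish two cases.

\smallskip
\noindent\emph{Case 1: $\rho=0$.} Here a system can approximately compute averages over the whole space. We use this to measure how far the unknowns are from $\phi_1,\dots,\phi_k$, and to inject a faster oscillation when they come close.

\emph{Step 1: The system.} Take $L,\gamma,w,z_n,\Lambda$ from Lemma \ref{lem:carrier}, and define
\[
d_k(u)\ce\min_{i\le k}\|\Q u-\phi_i\| .
\]
Each $d_k$ is $1$-Lipschitz, and $d_k(u)\downarrow0$ for every $u\in\B$. Since $\Q z_n\wto0$, we have $\liminf_nd_k(z_n)\ge\gamma$. The map $\Lambda$ is $L$-Lipschitz, so $\|\Lambda^{k-1}z_n-z_n\|\to0$ for fixed $k$. By density there are $\zeta_k,w_k\in\calO$ with
\begin{equation}\label{eq:seed}
d_k(\Lambda^{k-1}\zeta_k)\ge\tfrac34\gamma,\qquad L\|w_k-w\|\le\delta_k\ce\tfrac{\gamma}{12}\,2^{-k}L^{1-k}.
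\end{equation}
Let $c_k\ce\frac\gamma2(1-2^{-k})$. Choose continuous $\psi_k:\R\to[0,1]$ equal to $1$ on $(-\infty,c_k]$ and to $0$ on $[c_{k+1},\infty)$.

The unknowns form two chains $(u^l_k)_{k\ge1}$, with $l\in\{0,1\}$. Put $\tau_k\ce\max_ld_k(u^l_1)$, and consider the expression
\[
G_k\ce\psi_k\Big(\max_l\min_{i\le k}\big|\Q^{n_k}\big[(\Q u^l_1-\phi_i)^2\big]\big|^{1/2}\Big).
\]
Replacing $\Q^{n_k}$ by $\nu$ turns $G_k$ into the constant $\psi_k(\tau_k)$. Since $\rho=0$, uniform continuity lets us choose $n_k$ so that
\begin{equation}\label{eq:gate}
\|G_k-\psi_k(\tau_k)\|\le\delta_k\quad\text{for all values of the unknowns.}
\end{equation}
Set $G^l_k\ce G_k$ if $k\equiv l\pmod 2$, and $G^l_k\ce0$ otherwise. The system is
\begin{equation}\label{eq:sys1}
u^l_k=(1-G^l_k)\,\chi\big(L(\Q u^l_{k+1}+w_k)\big)+G^l_k\,\zeta_k,\qquad k\ge1,\ l\in\{0,1\}.
\end{equation}

\emph{Step 2: There is no solution.} Suppose there is one. Since $\tau_k\downarrow0$ and $c_k\ge c_1>0$, there is a first $k$ with $\tau_k\le c_k$. Then $\psi_k(\tau_k)=1$. For $j\le k-2$ we have $\tau_j\ge\tau_{j+1}>c_{j+1}$, so $\psi_j(\tau_j)=0$. Take $l\equiv k\pmod2$, so that $G_{k-1}$ does not occur in chain $l$. By \eqref{eq:seed}--\eqref{eq:sys1},
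\[
\|u^l_k-\zeta_k\|\le2\delta_k,\qquad\|u^l_j-\Lambda u^l_{j+1}\|\le3\delta_j\quad(j<k).
\]
It follows that $\|u^l_1-\Lambda^{k-1}\zeta_k\|\le3\sum_jL^{j-1}\delta_j=\gamma/4$. Then \eqref{eq:seed} gives $\tau_k\ge d_k(u^l_1)\ge\gamma/2>c_k$, a contradiction.

\smallskip
\noindent\emph{Case 2: $\rho>0$.} Here there are random signs that pass through $\Q$ almost unchanged. We force the first unknown to depend on arbitrarily many of them.

\emph{Step 1: Almost invariant signs.} With $\pi$ as in \eqref{eq:dirichlet}, define the seminorm $\partial(v)\ce\int|v(y)-v(y')|\,\pi(dy,dy')$. For $u,v\in\B$ and $n\ge1$,
\begin{equation}\label{eq:partial}
\|\Q^nv-v\|_{L^1}\le n\,\partial(v),\qquad\partial(\Q^nu)\le n^{-1/2}.
\end{equation}
The first bound follows from the case $n=1$ by telescoping. The second follows from \eqref{eq:dirichlet} and the inequality $2x^{2n}(1-x)\le1/n$ on $[0,1]$. For bounded $\phi$ and $v\in\B$, symmetry of $\Q$ gives
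\[
|\nu(\phi v)-\nu(\phi)\nu(v)|\le n\|\phi\|_\infty\partial(v)+\|\Q^n\phi-\nu(\phi)\| .
\]
Hence, for each fixed bounded $\phi$,
\begin{equation}\label{eq:indep}
\lim_{\delta\to0}\ \sup\big\{|\nu(\phi v)-\nu(\phi)\nu(v)|:v\in\B,\ \partial(v)\le\delta\big\}=0 .
\end{equation}

For each $n$ there is $v\in\Q^n\B$ with variance at least $\rho^2/4$. Put $p_c\ce\nu(v>c)$. Then
\begin{gather*}
\int_{-1}^12p_c(1-p_c)\,dc=\iint|v(y)-v(y')|\,\nu(dy)\nu(dy')\ge\frac{\rho^2}4,\\
\int_{-1}^1\partial(\one_{\{v>c\}})\,dc=\partial(v)\le n^{-1/2}.
\end{gather*}
So the levels $c$ with $p_c(1-p_c)\ge q\ce\rho^2/32$ have measure at least $\rho^2/4$. One of them satisfies $\partial(\one_{\{v>c\}})\le4\rho^{-2}n^{-1/2}$. Call a function a \emph{sign} if it has values in $\{-1,1\}$ and takes each value with probability at least $q$. We have shown that there are signs with arbitrarily small $\partial$.

\emph{Step 2: The system.} Let $\psi(x)\ce(1+4x)^+\wedge1$ and $\eta_k\ce2^{-k}q^2/32$, and put $n_0=1$. We choose signs $\epsilon_k,\theta_k$ and integers $n_k$ inductively so that
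\begin{gather}
n_{k-1}\big(\partial(\epsilon_k)+2\partial(\theta_k)+4n_k^{-1/2}\big)\le\eta_k,\label{eq:slow}\\
\nu\Big(\psi(\theta_k\Q^{n_k}u)\,\big|\phi_i\epsilon_1\cdots\epsilon_{k-1}-\epsilon_k\theta_k\big|\Big)\ge q^2\quad\text{for all }u\in\B,\ i\le k.\label{eq:fresh}
\end{gather}
To see that this is possible, put $\phi\ce\phi_i\epsilon_1\cdots\epsilon_{k-1}$. The left side of \eqref{eq:fresh} equals
\[
\sum_{s,s'=\pm1}\nu\Big(|\phi-ss'|\ \one_{\{\epsilon_k=s\}}\ \one_{\{\theta_k=s'\}}\ \psi(s'\Q^{n_k}u)\Big).
\]
Choose first $\epsilon_k$ with small $\partial$, then $\theta_k$ with small $\partial$, and then $n_k$ large. Note that $\partial(\psi(s'\Q^{n_k}u))\le4n_k^{-1/2}$. By three applications of \eqref{eq:indep}, each term is as close as we like to the product of the means of its four factors, uniformly in $u$ and $i\le k$. These products add up to at least $2q^2$, because $|\phi-1|+|\phi+1|\ge2$ and $\psi(x)+\psi(-x)\ge1$. This gives \eqref{eq:fresh}, and the same choices give \eqref{eq:slow}.

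Take $\tilde\epsilon_k,\tilde\theta_k\in\calO$ with $\|\tilde\epsilon_k-\epsilon_k\|+2\|\tilde\theta_k-\theta_k\|\le\eta_k$. The system is
\[
u_k=\tilde\epsilon_k\,\chi\big(4\Q^{n_k}u_{k+1}+2\tilde\theta_k\big),\qquad k\ge1 .
\]

\emph{Step 3: There is no solution.} Suppose there is one. Put
\[
v_k\ce\Q^{n_k}u_{k+1},\qquad\hat u_k\ce\epsilon_k\,\chi(4v_k+2\theta_k).
\]
Then $\|u_k-\hat u_k\|\le\eta_k$. Also $n_{k-1}\partial(\hat u_k)\le\eta_k$, by \eqref{eq:partial} and \eqref{eq:slow}. Thus $\|v_{k-1}-\hat u_k\|_{L^1}\le2\eta_k$ for $k\ge2$. By Markov's inequality, the set
\[
E_0\ce\{|v_{k-1}-\hat u_k|\le1/4\text{ for all }k\ge2\}
\]
satisfies $\nu(E\setminus E_0)\le q^2/8$.

On $E_0$, if $|\hat u_{j+1}|=1$, then $4v_j+2\theta_j$ has modulus at least $1$ and the sign of $\hat u_{j+1}$. In that case $\hat u_j=\epsilon_j\hat u_{j+1}$. Wherever $\psi(\theta_kv_k)>0$, we have $\theta_k(4v_k+2\theta_k)>1$, so $\hat u_k=\epsilon_k\theta_k$. Consequently
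\[
\hat u_1=\epsilon_1\cdots\epsilon_k\,\theta_k\quad\text{on }E_0\cap\{\psi(\theta_kv_k)>0\}.
\]
Applying \eqref{eq:fresh} with $u=u_{k+1}$ and $i=k$, we obtain $q^2\le\|\phi_k-\hat u_1\|_{L^1}+q^2/4$ for every $k$. This contradicts the density of $(\phi_k)$ in $\B$.
\end{proof}

\subsection{From Systems to Games}
The coefficients of a game are deterministic, and its state has finite dimension. We must therefore read both the elements of $\calO$ and countably many unknowns from the conditional law.

Write $x=(x^1,\dots,x^5,x^6)\in\R^5\times\R^{d_C}$. Let $U$ be uniform on $[0,2\pi]$, and let $N$ be independent of $U$ with $\P(N=n)=2^{-n}$ for $n\ge1$. The intervals $I_n\ce(n^2-n,n^2+n)$ are disjoint. Consider the functions $\chi(P(t)\cdot x^6/l)$, where $l\ge1$ is an integer and $P$ is an $\R^{d_C}$-valued polynomial with rational coefficients. Let $(\beta_n)$ list each of them infinitely often. The state is
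\begin{equation}\label{eq:dynamics}
\begin{gathered}
X^1_t=U+W^1_t,\qquad X^2_t=U+W^2_t,\qquad X^3_t=\int_0^t\alpha_s\,ds+W^3_t,\\
X^4_t=N^2+W^4_t,\qquad X^6_t=W^6_t+W^0_t,\\
X^5_t=\int_0^t\sum_n\one_{I_n}(X^4_s)\beta_n(s,X^6_s)\,ds+W^5_t .
\end{gathered}
\end{equation}
This has the form \eqref{eq:state} with $\sigma=I$, a bounded drift, and an initial state with moments of all orders. The process $O\ce(X^4,X^5,X^6)$ depends on neither the control nor the flow. Put $m^o_t\ce\calL(O_t\mid X^c_t)$.

\begin{lemma}\label{lem:read}
Let $\calO$ be the set of functions $F(t,m^o_t)$, where $F:[0,T]\times\calP(\R^{d_C+2})\to[-1,1]$ is continuous for weak convergence. Then $\calO$ is dense in $\B$.
\end{lemma}

\begin{proof}
Fix $t$. Let $\mathcal V$ be the closed span in complex $L^2(\P)$ of the variables $\E[\varphi(O_t)\mid\F^0_T]$, with $\varphi$ bounded and Borel. Fix $P$ and $l$, and put
\[
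\Xi\ce\exp\Big(\mathrm il\int_0^t\chi\big(P(s)\cdot X^6_s/l\big)ds+\mathrm ilW^5_t\Big).
\]
Let $n$ be an index for which $\beta_n$ corresponds to $(P,l)$. On the event $\{\sup_s|W^4_s|<n-1\}$ we have
\[
2^n\one_{I_n}(X^4_t)\,e^{\mathrm ilX^5_t}=2^n\one_{\{N=n\}}\,\Xi .
\]
The complement of this event has probability $o(4^{-n})$. The right side has conditional expectation $\E[\Xi\mid\F^0_T]$. Letting $n\to\infty$ along such indices shows that $\E[\Xi\mid\F^0_T]\in\mathcal V$.

Integrating out $W^5$ only produces a positive constant factor. Remove it, let $l\to\infty$, and integrate out $W^6$ in the same way. We find $\exp(\mathrm i\int_0^tP(s)\cdot W^0_s\,ds)\in\mathcal V$. These variables are total in $L^2(\F^0_t)$, so $L^2(\F^0_t)\subset\mathcal V$.

For $\zeta\in\mathcal V$, the variable $\E[\zeta\mid X^c_t]$ is a.s. a function of $m^o_t$. Hence every bounded function of $X^c_t$ is a.s. a function of $m^o_t$. Since $t$ is arbitrary, each $u\in\B$ equals its conditional expectation given $(t,m^o_t)$. So $u$ is a Borel function of this pair. Bounded continuous functions are dense in $L^2$ of a finite measure on a Polish space, and composing with $\chi$ finishes the proof.
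\end{proof}

\subsection{End of the Proof of Theorem \ref{thm:main}}
Suppose $X^c$ is not smoothing.

\emph{Step 1: Normal form.} Lemmas \ref{lem:Q} and \ref{lem:read} and Theorem \ref{thm:converse} give a system without solution. Whenever $\Q$ is applied to an expression $e$ bounded by $C$, introduce a new unknown $u'$ with equation $u'=\chi(e/C)$, and replace $\Q e$ by $C\Q u'$. Do this from the innermost expressions outwards, and compose all right-hand sides with $\chi$. A solution of the new system would solve the old one. After renumbering, we obtain a system without solution of the form
\begin{equation}\label{eq:normal}
u_j=\Psi_j\big(t,m^o_t,\Q u_1,\dots,\Q u_{k_j}\big),\qquad j\ge1,
\end{equation}
where each $\Psi_j$ is continuous with values in $[-1,1]$.

\emph{Step 2: The costs.} Put $e_j(t,x)\ce\sqrt2\,e^{j^2t/2}\cos(jx)$. Then $e_j(t,X^1_t)$ is a bounded martingale. Conditioning on $U$ gives
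\begin{equation}\label{eq:orth}
\E\big[e_j(s,X^1_s)\,e_k(t,X^2_t)\big]=2\,\E[\cos(jU)\cos(kU)]=\delta_{jk}\quad\text{for all }s,t.
\end{equation}
The two noisy copies of $U$ serve to make this expression independent of time. Choose $\varepsilon_j>0$ with $\sum_j\varepsilon_j\sup_{[0,T]\times\R}|e_j|\le\varepsilon\wedge(T+1)^{-1}$. Let $\mu^o$ be the marginal of $\mu$ on $(x^4,x^5,x^6)$, and define
\begin{align*}
r_j(t,\mu)&\ce\chi\Big(\frac1{\varepsilon_j\ell(t)}\int x^3e_j(t,x^2)\,\mu(dx)\Big)\quad(t>0),\qquad r_j(0,\mu)\ce0,\\
\Gamma_j(t,\mu)&\ce\Psi_j\big(t,\mu^o,r_1(t,\mu),\dots,r_{k_j}(t,\mu)\big),\\
\Gamma(t,x,\mu)&\ce\sum_j\varepsilon_j\,e_j(t,x^1)\,\Gamma_j(t,\mu).
\end{align*}
The series converges uniformly. So $\Gamma$ is Borel, bounded by $\varepsilon\wedge(T+1)^{-1}$, and continuous in $\mu\in\calP_p$. Take the dynamics \eqref{eq:dynamics}, and $A,f,g$ as in Theorem \ref{thm:main}. Assumption \ref{ass} holds for every $p\ge2$.

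\emph{Step 3: An equilibrium would solve the system.} Suppose $(\hat m,\hat\alpha,\hat X)$ is a strong MFE, and put $u_j\ce\Gamma_j(t,\hat m_t)\in\B$. The process $\Gamma(t,X_t,\hat m_t)$ does not depend on the control. By Fubini's theorem,
\[
J^{\hat m}(\alpha,X)=\text{const}+\frac12\,\E\int_0^T|\alpha_s-\alpha^*_s|^2\,ds,
\]
where, by the independence of $X^1$ and $W^0$,
\[
\alpha^*_s\ce\E\Big[\int_{(s,T]}\Gamma(r,X_r,\hat m_r)\lambda(dr)\Bigm|\F_s\Big]=\sum_j\varepsilon_j\,e_j(s,X^1_s)\,(\sR u_j)_s .
\]
Since $|\alpha^*|\le1$, optimality forces $\hat\alpha=\alpha^*$. The processes $(X^1,X^2)$, $W^3$ and $W^0$ are independent, so \eqref{eq:orth} gives
\[
\E\big[\hat X^3_t\,e_j(t,X^2_t)\bigm|\F^0_T\big]=\varepsilon_j\int_0^t(\sR u_j)_s\,ds .
\]
Condition on $X^c_t$ and use the consistency condition. We get $r_j(t,\hat m_t)=(\Q u_j)_t$ almost everywhere. Consistency also shows that the marginal of $\hat m_t$ on $(x^4,x^5,x^6)$ is $m^o_t$. Hence $(u_j)$ solves \eqref{eq:normal}, which is impossible.\qed

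\section{Consequences of Theorem \ref{thm:main}}

Call $X^c$ \emph{solvable} if every game satisfying Assumption \ref{ass} has a strong MFE. Unless stated otherwise, the results below hold for both values of $\kappa$.

\begin{corollary}\label{cor:basic}\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Suppose that, for each $s$ and $\lambda$-almost every $t>s$, the law $\calL(X^c_t\mid\F^0_s)$ a.s. has a density with respect to a deterministic $\sigma$-finite measure. Then $X^c$ is solvable.
\item Suppose that some $\F^0_s$-measurable real random variable with a density is a function of $X^c_t$ for all $t$ in a subset of $(s,T]$ of positive $\lambda$-measure. Then $X^c$ is not solvable.
\item If $X^c$ is Markov with respect to $\mathbb F^0$, then it is solvable if and only if $\{\E[\varphi(X^c_t)\mid X^c_s]:|\varphi|\le1\}$ is relatively compact in $L^2$ for all $0<s<t\le T$.
\end{enumerate}
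\end{corollary}

\begin{proof}
Let $\zeta_n$ be as in Definition \ref{def:smoothing}, and put $a_n(t)\ce\E|\E[\zeta_n\mid X^c_t]|$. By boundedness, \eqref{eq:smoothing} means that $\int_{(s,T]}a_n\,d\lambda\to0$.

(i) If $p(\omega,y)$ is the density, then $a_n(t)$ is the integral in $y$ of $|\E[\zeta_np(\cdot,y)]|$. This tends to zero by dominated convergence.

(ii) If $\zeta$ is the variable, then $\zeta_n=\sin(n\zeta)$ violates \eqref{eq:smoothing}, by the Riemann--Lebesgue lemma.

(iii) For $s\le t\le t'$, the Markov property gives $\E[\zeta_n\mid X^c_{t'}]=\E[\E[\zeta_n\mid X^c_t]\mid X^c_{t'}]$. So $a_n$ is nonincreasing, and \eqref{eq:smoothing} means that $a_n(t)\to0$ for every $t>s$. Now $a_n(t)=\sup_v\E[\zeta_nv]$, where $v$ ranges over the set in (iii). If that set is relatively compact, then $a_n(t)\to0$. Otherwise it contains a sequence $v_n\wto v$ that does not converge strongly, and $\zeta_n=(v_n-v)/2$ gives $a_n(t)\not\to0$.
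\end{proof}

By Girsanov's theorem, part (i) covers the common state of \cite[Theorem 2.5]{TW} started from a point. Part (ii) applies to the whole past $W^0_{\cdot\wedge t}$, and to the moving window $(W^0_{(t-r)^+})_{r\le\delta}$ for any $\delta>0$.

For $d_C=1$, the running maximum $X^c_t=\max_{r\le t}W^0_r$ is not solvable either. Indeed $\sin(nX^c_s)\wto0$, while the Riemann--Lebesgue lemma gives $\E[\sin(nX^c_s)\sin(nX^c_t)]\to\frac12\P(X^c_t=X^c_s)>0$ for $0<s<t$.

\begin{corollary}\label{cor:dates}
Let $0=t_0<t_1<\dots<t_n=T$ with $n\ge2$. There is a game satisfying Assumptions 2.3 and 2.4 of \cite{TW} that has no strong MFE for the consistency condition
\[
\hat m_t=\calL\big(\hat X_t\mid W^0_{t\wedge t_0},\dots,W^0_{t\wedge t_n}\big).
\]
\end{corollary}

\begin{proof}
By the proof of Corollary \ref{cor:basic}(ii), applied to a coordinate of $W^0_{t_1}$, this common state is not smoothing. The game of Theorem \ref{thm:main} has a drift that is affine in $a$ and a cost that is strictly convex in $a$, so it satisfies both assumptions.
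\end{proof}

This contradicts \cite[Corollary 3.11]{TW}. The argument given there restarts a compactness estimate for nondegenerate SDEs at time $t_1$. After that time, however, the stored coordinate receives no noise.

We turn to common states made of Wiener integrals. Let $X^c_t=(\int_0^tk_i(t,r)\cdot dW^0_r)_{i\in\N}$, where the kernels are deterministic, Borel, and square integrable in $r$. Let $K_t$ be the closed span of the functions $k_i(t,\cdot)\one_{[0,t]}$ in $\mathfrak H\ce L^2([0,T];\R^{d_C})$. Let $\Pi_t$ be the orthogonal projection on $K_t$, and write $W^0(v)\ce\int_0^Tv\cdot dW^0$.

\begin{corollary}\label{cor:gauss}
This common state is solvable if and only if the following hold.
\begin{enumerate}[label=(G\arabic*)]
\item The operator $\int_0^T\Pi_t\,dt$ is compact.
\item For each $v\ne0$, the set $\{t:v\in K_t\}$ is Lebesgue null.
\item If $\kappa=1$, then for each $s<T$ the operator $\Pi_T\one_{[0,s]}$ is compact, and no nonzero element of $K_T$ is supported in $[0,s]$.
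\end{enumerate}
If there are finitely many kernels, both compactness conditions are automatic.
\end{corollary}

\begin{proof}
\emph{Necessity.} Suppose $v\ne0$ violates (G2) or the second part of (G3). Then Corollary \ref{cor:basic}(ii) applies to $W^0(v)$.

Next let $v_n\wto0$ be supported in $[0,s]$, with $|v_n|\le1$. Testing against the variables $e^{\mathrm iW^0(v)}$ shows that $\sin W^0(v_n)\wto0$. Moreover
\[
\E[\sin W^0(v_n)\mid X^c_t]=e^{-|v_n-\Pi_tv_n|^2/2}\sin W^0(\Pi_tv_n),
\]
which has $L^2$ norm at least $c|\Pi_tv_n|$. So smoothing implies $\int_{(s,T]}|\Pi_tv_n|^2\lambda(dt)\to0$, and (G3) follows.

Now take any $v_n\wto0$ with $|v_n|\le1$, and a partition $(s_j)$ of mesh $\delta$. For $t\in(s_j,s_{j+1}]$,
\[
|\Pi_tv_n|\le|\Pi_t(v_n\one_{[0,s_j]})|+|v_n\one_{(s_j,s_{j+1}]}| .
\]
Hence $\limsup_n\int_0^T|\Pi_tv_n|^2dt\le2\delta$, which proves (G1).

\emph{Sufficiency.} On the $n$-th Wiener chaos, $\E[\,\cdot\mid X^c_t]$ acts as $\Pi_t^{\otimes n}$. Under (G3), $\Pi_T\one_{[0,s]}$ is compact and has norm less than one. The direct sum of its tensor powers is then compact, which handles the atom of $\lambda$. It remains to show that each $B_n\ce\int_0^T\Pi_t^{\otimes n}dt$ is compact, and that its norm on symmetric tensors tends to zero.

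Let $F$ be a finite rank orthogonal projection with $\|(1-F)B_1(1-F)\|\le\delta$. Then $1-F^{\otimes n}$ is a sum of $n$ projections, each with a factor $1-F$ in one slot. On the range of each, the quadratic form of $B_n$ is bounded by $\delta$. Thus $\|B_n^{1/2}(1-F^{\otimes n})\|\le n\sqrt\delta$, and $B_n$ is compact.

For the norms we use the weak quantum de Finetti theorem \cite[Theorem 2.2]{LNR}, which gives the following. For any symmetric unit tensors $\psi_n$ of orders $n\to\infty$, there are a subsequence and a probability measure $\mu$ on the unit ball of the complexification of $\mathfrak H$ such that
\[
\ip{\psi_n}{(B\otimes1)\psi_n}\to\int\ip{v^{\otimes k}}{Bv^{\otimes k}}\,\mu(dv)
\]
for every $k$ and every compact operator $B$ on the $k$-th tensor power. Since $B_n\le B_k\otimes1$ for $n\ge k$, along this subsequence
\[
\limsup_n\ip{\psi_n}{B_n\psi_n}\le\int\!\!\int_0^T|\Pi_tv|^{2k}\,dt\,\mu(dv).
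\]
By (G2), applied to real and imaginary parts, each $v$ in the unit ball has $|\Pi_tv|<1$ for almost every $t$. So the right side tends to zero as $k\to\infty$, as required.

Finally, with finitely many kernels, $\Pi_T$ has finite rank and $B_1$ has finite trace.
\end{proof}

For example, let $X^c_t=(W^0_t,W^0_{(t-\delta)^+})$ with $0<\delta<T$. For $t<T$, a nonzero element of $K_t$ is a step function that jumps at $t$ or at $t-\delta$. So (G2) holds, and this common state is solvable for $\kappa=0$. It is not solvable for $\kappa=1$, by (G3).

\begin{corollary}
Let $d_C=1$, and let $0<\gamma_1<\gamma_2<\cdots$ satisfy $\inf_k(\gamma_{k+1}-\gamma_k)>0$. The common state $X^c_t=(\int_0^te^{-\gamma_k(t-r)}dW^0_r)_{k\ge1}$ is solvable if and only if $\sum_k1/\gamma_k<\infty$.
\end{corollary}

\begin{proof}
If the series diverges, M\"untz's theorem gives $K_t=L^2(0,t)$, and (G2) fails. If it converges, we use the classical estimate for exponential sums \cite{Schwartz,LK}. For all $t,\delta>0$ there is $C$ such that, for all finite sums and all $k$,
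\[
|a_k|\le Ce^{\delta\gamma_k}\Big\|\sum_ja_je^{-\gamma_j\,\cdot}\Big\|_{L^2(0,t)} .
\]
So the elements of the unit ball of $K_t$ are analytic on $[0,t)$, with uniformly bounded derivatives on $[0,s]$ for each $s<t$. No nonzero element can vanish on $(s,t)$, and $\one_{[0,s]}\Pi_t$ is compact by the Arzel\`a--Ascoli theorem. This gives (G2) and (G3). It also gives (G1), by the partition argument in the previous proof.
\end{proof}

\begin{remark}
The existence proof uses smoothing only through Lemma \ref{lem:compact}. Solvability is therefore also equivalent to the compactness of $\calK$ for all games, the kind of property that \cite{TW} obtain by Malliavin calculus. Theorem \ref{thm:main} concerns the whole class in Assumption \ref{ass}: a particular game can have a strong MFE when $X^c$ is not smoothing. Our construction reads countably many signals of vanishing amplitude from the measure, and this is why it yields only continuity in $\mu$. We do not know whether the same criterion characterizes solvability for games with Lipschitz coefficients.
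\end{remark}

\end{document}
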